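# Order preservation under a cross-world hazard floor: bounds and identification for the feasible-infection causal effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Zehavi et al. (2025) compare two antibiotics through the feasible-infection causal effect (FICE). They bound it under order-preservation (ORP) assumptions, and they also study a frailty model that violates all three versions of ORP. We ask how far their bounds improve under two conditions that this model satisfies when its cumulative hazards are bounded. First, each hazard, given the history of both potential worlds, is at least a fraction $\kappa>0$ of its observed value. Second, infection in one world never coincides with infection-free death in the other.

For positive continuous hazards, any such floor makes the three ORP assumptions equivalent, and each then forces the FICE to be non-negative. Under ORP and both conditions, we derive the exact testable implication and explicit bounds for every $\kappa$. The upper bound is attained at every time. The lower bound is sharp at the end of follow-up, and also earlier under an observable ordering condition. As $\kappa\downarrow0$, the upper bound tends to a covariate-adjusted version of the existing one. At $\kappa=1$, the FICE is identified.

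## 1 Introduction

A broad-spectrum antibiotic may prevent death while raising the risk of a later resistant infection. Because death precludes infection, a comparison of infection rates mixes these two effects. Principal stratification (Frangakis and Rubin, 2002) restricts the comparison to a subpopulation defined by potential outcomes, and has been adapted to semi-competing risks by Nevo and Gorfine (2022) and Comment et al. (2025), among others.

Zehavi et al. (2025), hereafter ZOCN, proposed the stratum of patients who would die infection-free under neither antibiotic. They called the effect within it the FICE. To avoid excluding patients from this stratum, they replaced the ORP assumption of Nevo and Gorfine by two alternatives, ios-ORP and weak-ORP. The resulting bounds left the sign of the effect open in their data, while a frailty model gave a positive estimate. They asked for other identification strategies whose violations can be described by a sensitivity parameter.

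Several tools are available for such questions. Trimming gives sharp bounds under monotonicity (Zhang and Rubin, 2003; Lee, 2009), and covariates or survival times can narrow them (Long and Hudgens, 2013; Yang and Ding, 2018). Principal ignorability gives identification (Ding and Lu, 2017), and Chen et al. (2026) bound the consequences of violating it. Conditional independence between the potential worlds also gives identification, but is hard to defend (Vansteelandt and Van Lancker, 2024).

We instead limit how well the history of one world can predict the other. Each hazard, given both histories, must be at least $\kappa$ times the observed hazard. For positive continuous hazards we obtain four results.

1. For any $\kappa>0$, weak-ORP implies ORP and ios-ORP at every time, so the FICE is non-negative. For hazards bounded away from zero and infinity, the equivalence at the end of follow-up is stable, with an optimal square-root modulus.
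2. Under weak-ORP, and with no ties between events of opposite types, we characterize the compatible observed laws and bound the FICE. The upper bound is attained. The lower bound is sharp at the end of follow-up, and at earlier times under an observable ordering condition.
3. At $\kappa=1$ these bounds coincide. This gives an identification strategy of the kind ZOCN asked for.
4. Suppose that independence given the frailties is weakened to non-anticipation. A Gamma frailty model can then satisfy weak-ORP only if its two variances are equal and its correlation obeys an explicit lower bound.

The case $\kappa=1$ is known in probability as a co-adapted coupling (Kendall, 2015). That order-preserving Markov couplings require ordered transition rates is classical (Massey, 1987; Leskelä, 2010). Haugh and Singal (2023) bound counterfactual probabilities numerically in discrete time, with noise independent across periods and with pathwise monotonicity as an optional constraint. Here pathwise monotonicity is a conclusion, and for $\kappa<1$ the coupling need not be Markov or co-adapted. Bounding the ratio of a hidden rate to an observed one follows the spirit of Tan (2006).

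Section 2 introduces a numerical example, and Section 3 gives the assumptions. Section 4 states the results, which Section 5 applies to the example. Section 6 discusses limitations. The propositions are proved in the Appendix.

## 2 Motivating example

ZOCN compared an Access antibiotic ($A=0$) with a Watch antibiotic ($A=1$) over one year. They estimated the probabilities of avoiding infection-free death to be 0.815 and 0.876. Their one-year bounds under ios-ORP were $[-8.3\%,2.2\%]$, and their estimate with uncorrelated frailties was $1.5\%$.

A population with no covariates and constant hazards reproduces these figures. Its infection hazards are 0.078 (Access) and 0.096 (Watch). Its infection-free death hazards are 0.213 and 0.139. We use this synthetic population for illustration and do not reanalyze the clinical data.

## 3 Setup and assumptions

### 3.1 Notations

Let $T_1(a)$ be the potential infection time under treatment $a$, with $T_1(a)=\infty$ if no infection occurs. For $s\in[0,1]$, set $Z_a(s)=I$ if $T_1(a)\le s$. Set $Z_a(s)=D$ if the patient has died infection-free by time $s$, and $Z_a(s)=H$ otherwise. We write the pair $Z=(Z_0,Z_1)$ as a word, so $HI$ means event-free under Access and infected under Watch. The joint history, including covariates $X$, is
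$$\mathcal F_s=\sigma\{X,Z(y):y\le s\}.$$

Throughout, we assume consistency, conditional exchangeability and treatment positivity. The law of each $Z_a$ given $X$ is therefore identified. We also assume that its infection hazard $\alpha_a(s)$ and its infection-free death hazard $\mu_a(s)$ are positive and continuous on $[0,1]$. Suppressing dependence on $X$, put $h_a=\alpha_a+\mu_a$ and
$$
R_a(s)=e^{-\int_0^s h_a},\qquad F_a(s)=\int_0^s\alpha_aR_a,\qquad \Psi_a=F_a(1)+R_a(1).
$$

The infected-or-survivors stratum is $ios=\{Z_0(1)\ne D,\ Z_1(1)\ne D\}$, and
$$
\mathrm{FICE}(t)=\Pr[T_1(1)\le t\mid ios]-\Pr[T_1(0)\le t\mid ios].
$$

### 3.2 Existing approaches

Each ORP-type assumption excludes certain values of $Z(1)$.

| Assumption | Excluded values of $Z(1)$ | Patient types in ZOCN |
|---|---|---|
| weak-ORP | $ID$ | 2, 6 |
| ios-ORP | $ID,\ HD$ | 2, 6, 3 |
| ORP | $ID,\ IH$ | 2, 6, 8, 14 |

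Under ios-ORP, the upper bound of ZOCN is
$$
\frac{\min\{E F_1(t),E\Psi_0\}-EF_0(t)}{E\Psi_0}.\tag{1}
$$
Their lower bound can be improved by trimming within levels of $X$. At $t=1$, this gives the sharp value
$$
\frac{E\max\{-F_0(1),\,R_0(1)-R_1(1)\}}{E\Psi_0}.\tag{2}
$$
It is negative whenever Watch improves event-free survival at every $X$.

Their frailty model has positive mean-one variables $\gamma=(\gamma_0,\gamma_1)$, independent of $X$. Given $(X,\gamma)$, the two worlds are independent, with hazards $\gamma_a\alpha_a^*(s\mid X)$ and $\gamma_a\mu_a^*(s\mid X)$. This gives $ID$ positive probability, so the model violates all three ORP-type assumptions.

### 3.3 Newly proposed assumptions

**Assumption 1 (Hazard floor).** *For a given $\kappa\in(0,1]$ and for $a=0,1$, the processes*
$$
1\{Z_a(s)=I\}-\kappa\int_0^s\alpha_a(y)1\{Z_a(y)=H\}\,dy,
$$
$$
1\{Z_a(s)=D\}-\kappa\int_0^s\mu_a(y)1\{Z_a(y)=H\}\,dy
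$$
*are $\mathcal F_s$-submartingales.*

Learning the other world's past may thus raise a hazard without limit, but cannot lower it below $\kappa$ times its observed value. Setting $\kappa=0$ would impose nothing. At $\kappa=1$ the processes have mean zero and are martingales, so the other world's past leaves each hazard unchanged.

**Assumption 2 (No opposite ties).** *Almost surely, infection in one world does not occur at the same instant as infection-free death in the other.*

**Proposition 1.** *In the frailty model, suppose that $\int_0^1(\alpha_a^*+\mu_a^*)\le C$ for a constant $C$ and $a=0,1$. Then Assumption 2 holds, and Assumption 1 holds for some $\kappa>0$. If the two frailties are independent, it holds with $\kappa=1$.*

Unlike the frailty model, these assumptions allow the same event to occur simultaneously in both worlds. For example, a patient may meet the same exposures to resistant bacteria under either antibiotic, with Watch lowering the dose needed for infection. This is what makes them compatible with ORP.

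## 4 Identification of the FICE

### 4.1 Comparison between the ORP-type assumptions

ZOCN show that weak-ORP is strictly weaker than the other two assumptions. Any positive floor removes the distinction.

**Proposition 2.** *Suppose that Assumption 1 holds, and write $\pi_z=\Pr[Z(1)=z]$.*

*(i) Under weak-ORP, $Z$ almost surely never visits $IH$, $HD$ or $ID$. Hence the three ORP-type assumptions are equivalent, and each implies $\mathrm{FICE}(t)\ge0$ for all $t\le1$.*

*(ii) Without any ORP-type assumption, if all four hazards lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, then*
$$
\pi_{IH}^2+\pi_{HD}^2\le\frac{2\lambda_{\max}}{\kappa\lambda_{\min}}\,\pi_{ID}.
$$
*The factor 2 cannot be reduced. The exponent 2 cannot be reduced even if the constant may depend on the observed law.*

Patient types 8 and 14, which ZOCN wished to retain, are infected under Access while still at risk under Watch. Weak-ORP can keep them only by making infection-free death under Watch impossible for them until the end of the year.

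### 4.2 Bounds under weak-ORP

The bounds depend on the possible values of $\Pr[Z(t)=HH\mid X]$. Put $\Lambda(s)=\int_0^s(\alpha_1+\mu_0)$, and define
$$
p_-(s)=e^{-\kappa\Lambda(s)}\left[1-(1-\kappa)\int_0^s e^{\kappa\Lambda}(\alpha_1R_1+\mu_0R_0)\right]_+,
$$
$$
b=\min\left\{R_0,\ R_1,\ \frac{(1-\kappa)\alpha_1R_1}{\kappa(\alpha_0-\alpha_1)_+},\ \frac{(1-\kappa)\mu_0R_0}{\kappa(\mu_1-\mu_0)_+}\right\},
$$
$$
p_+(t)=\inf_{0\le s\le t}b(s)\,e^{-\kappa\int_s^t\bar h},\qquad \bar h=(\alpha_0\vee\alpha_1)+(\mu_0\vee\mu_1).
$$
A ratio with denominator zero is read as $+\infty$.

For $t<1$, we must also account for infection-free deaths under Access after time $t$. Let $(\tau,J)$ be the time and type of the first event in an auxiliary process started at $t$, with hazards $(1-\kappa)\alpha_0$ and $(1-\kappa)\mu_0$. Set $(\tau,J)=(1,H)$ if no event occurs by time 1. Put
$$
\omega(s)=\left\{\frac{R_0(s)}{R_0(t)}\right\}^{\kappa},\qquad
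\zeta=1-\kappa\int_t^\tau\mu_0\omega-\omega(\tau)1\{J=D\}.
$$
Let $Q_t(z)$ be the quantile of $\zeta$ at level $z/R_0(t)$, with $Q_1\equiv1$. Define
$$
\mathcal L_\kappa(t)=\frac{E\int_0^{R_0(t)-p_+(t)}Q_t(z)\,dz}{E\Psi_0},\qquad
\mathcal U_\kappa(t)=\frac{E\int_{p_-(t)}^{R_0(t)}Q_t(z)\,dz}{E\Psi_0}.
$$
At the end of follow-up these reduce to
$$
\mathcal L_\kappa(1)=\frac{E[R_0(1)-p_+(1)]}{E\Psi_0},\qquad
\mathcal U_\kappa(1)=\frac{E[R_0(1)-p_-(1)]}{E\Psi_0}.
$$

Call a joint law *compatible* if it reproduces the observed law and satisfies weak-ORP and Assumptions 1 and 2. The following is our main result.

**Proposition 3.** *Fix $\kappa\in(0,1]$ and $t\in(0,1]$.*

*(i) A compatible law exists if and only if, almost surely,*
$$
p_-(s)\le b(s)\quad\text{for all }s\in[0,1].\tag{3}
$$
*Condition (3) remains necessary without Assumption 2.*

*(ii) Every compatible law satisfies $\mathcal L_\kappa(t)\le\mathrm{FICE}(t)\le\mathcal U_\kappa(t)$.*

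*(iii) Under (3), some compatible law attains $\mathcal U_\kappa(t)$.*

*(iv) Under (3), every value in $(\mathcal L_\kappa(t),\mathcal U_\kappa(t)]$ is attained if $t=1$. The same holds for $t<1$ if, almost surely,*
$$
\alpha_0\le\alpha_1,\qquad\mu_1\le\mu_0,\qquad R_0\le R_1\qquad\text{on }(t,1].\tag{4}
$$

Condition (4) says that Watch raises the infection hazard, lowers the death hazard and, on balance, improves event-free survival. It holds in the example of Section 2.

### 4.3 Limiting bounds and point identification

**Proposition 4.** *(i) If (3) holds for some $\kappa>0$, it holds for all smaller positive $\kappa$, and*
$$
\lim_{\kappa\downarrow0}\mathcal U_\kappa(t)=\frac{E[\min\{F_1(t),\Psi_0\}-F_0(t)]}{E\Psi_0},\qquad
\lim_{\kappa\downarrow0}\mathcal L_\kappa(t)=\frac{E\big[\{\Psi_0-F_0(t)-R_1(t)\}_+\big]}{E\Psi_0}.
$$

*(ii) At $\kappa=1$, condition (3) is equivalent to $\alpha_0\le\alpha_1$ and $\mu_1\le\mu_0$ on $[0,1]$, almost surely. Every compatible law then has*
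$$
\mathrm{FICE}(t)=\frac{E\Big[\{\Psi_0-F_0(t)\}\big\{1-e^{-\int_0^t(\alpha_1-\alpha_0)}\big\}\Big]}{E\Psi_0}.\tag{5}
$$

When $F_1(t)\le\Psi_0$ almost surely, the limiting upper bound equals (1). For such data, the upper bound of ZOCN cannot be improved merely by assuming that some floor exists. The lower bound behaves differently. At $t=1$, an arbitrarily small floor replaces $-F_0(1)$ in (2) by zero.

At $t=1$, the numerator of (5) is $E[R_0(1)-e^{-\Lambda(1)}]$. This is also the formula for a separable direct effect on the risk of any event (Stensrud et al., 2022), although we assume no decomposition of the treatment.

Assumption 2 cannot be dropped from (5). Suppose that $\alpha_0<\alpha_1$ and $h_1\le h_0$. Let $HH$ move to $II$, $DD$, $DI$ and $DH$ at rates $\alpha_0$, $\mu_1$, $\alpha_1-\alpha_0$ and $h_0-h_1$, and use the Watch hazards in $DH$. Weak-ORP holds, as does Assumption 1 with $\kappa=1$. Yet the FICE is zero, while (5) is positive.

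Principal ignorability can contradict every floor. Suppose that $\alpha_0=\alpha_1$ and $\mu_1<\mu_0$, so that (5) is zero. Under ios-ORP, principal ignorability sets $\Pr[T_1(1)\le1\mid ios,X]=F_1(1)/\Psi_1$. The odds corresponding to $F_a(1)/\Psi_a$ are
$$\frac{F_a(1)}{R_a(1)}=\int_0^1\alpha_a(s)\,e^{\int_s^1h_a}\,ds,$$
which are strictly smaller for $a=1$. The resulting $\mathrm{FICE}(1)$ is negative, which Proposition 2 excludes for every $\kappa>0$.

### 4.4 Order preservation under frailty assumptions

Call a frailty model *non-anticipating* if conditional independence of the worlds is replaced by Assumption 1 with $\kappa=1$ and with $(X,\gamma)$ in place of $X$. Take $\alpha_a^*$ and $\mu_a^*$ to be positive and continuous in $s$, and put
$$
c_-=\operatorname*{ess\,sup}_X\max_s\frac{\alpha_0^*}{\alpha_1^*},\qquad
c_+=\operatorname*{ess\,inf}_X\min_s\frac{\mu_0^*}{\mu_1^*}.
$$

**Proposition 5.** *Given these hazards and the law of $\gamma$, a non-anticipating model satisfying weak-ORP exists if and only if $c_-\le\gamma_1/\gamma_0\le c_+$ almost surely. If the frailties have Gamma margins, this forces a common variance $\theta$, and their correlation satisfies*
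$$
\rho\ge1-\Big(1+\frac1\theta\Big)\frac{(1-c_-)(c_+-1)}{c_-+c_+}.
$$

## 5 Application to the motivating example

The population of Section 2 satisfies (3) for every $\kappa$. The table gives its bounds on $\mathrm{FICE}(1)$, in percentage points. Rows indexed by $\kappa$ use weak-ORP and Assumptions 1 and 2.

| Analysis | Lower | Upper |
|---|---:|---:|
| ZOCN, weak-ORP | −9.79 | 2.59 |
| ZOCN, ios-ORP | −8.30 | 2.19 |
| Sharp trimming, ios-ORP | −5.28 | 2.19 |
| $\kappa\downarrow0$ | 0 | 2.19 |
| $\kappa=0.5$ | 0 | 1.90 |
| $\kappa=0.9$ | 0 | 1.69 |
| $\kappa=0.95$ | 0.23 | 1.66 |
| $\kappa=0.99$ | 1.36 | 1.64 |
| $\kappa=1$ | 1.64 | 1.64 |

Any floor removes the negative part of the interval. A strictly positive lower bound requires much more. Here $p_+(1)=\min\{e^{-0.291},e^{-0.309\kappa}\}$, so the lower bound is positive exactly when $\kappa>0.291/0.309\approx0.94$.

If the conditional hazards of a Gamma frailty model have the same ratios as in this example and $\theta=1$, Proposition 5 requires $\rho\ge0.91$. ZOCN estimated the two variances to be 1.78 and 0.89. Those values, taken as exact, would be incompatible with weak-ORP in any non-anticipating model, although their confidence intervals overlap.

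## 6 Discussion

The ORP-type assumptions mention only outcomes at one year. Once neither world can rule out an event in the other, they restrict the entire path and determine the direction of the effect.

The floor is itself a cross-world assumption, and (3) tests it only jointly with weak-ORP. It excludes, for example, models in which treatment deterministically accelerates the infection time. Together with weak-ORP, it forces a positive fraction of patients to have identical infection times in both worlds. A reader who finds this implausible must give up either exact ORP or every positive floor. Proposition 2(ii) shows that a violation of weak-ORP of size $\eta$ can make room for a proportion of order $\sqrt\eta$ of the other excluded types.

We have not determined the sharp lower bound when $t<1$, $\kappa<1$ and (4) fails. The bound $\mathcal L_\kappa(t)$ remains valid in that case. Estimation and inference for the bounds are also left for future work.

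# Appendix

Unless stated otherwise, masses and densities are conditional on $X$, and relations between densities hold almost everywhere. Every transition of $Z$ has a density, because it is part of a transition of $Z_0$ or $Z_1$. We repeatedly use the fact that an absolutely continuous function has derivative zero almost everywhere on its zero set.

## A Lemmas for FICE identification

The first lemma turns the floor into inequalities between densities.

**Lemma A1.** *Suppose that Assumption 1 holds. Let $G_s$ be either $\{Z(s-)=z\}$ for a fixed state $z$ or, for $s>t$, a fixed event in $\mathcal F_t$. The density of infections in world $a$ occurring on $G_s$ is at least $\kappa\alpha_a(s)\Pr[G_s,\,Z_a(s-)=H\mid X]$. The same holds for infection-free deaths, with $\mu_a$.*

*Proof.* Let $M$ be the relevant submartingale, which has integrable variation. The finite signed measure $K\mapsto E\int1_K\,dM$ is non-negative on rectangles $(s,s']\times B$ with $B\in\mathcal F_s$. It is therefore non-negative on all predictable sets. Apply this to the predictable set on which $G_s$ occurs and $(s,X)$ lies in an arbitrary measurable set. ∎

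The second lemma turns densities back into a process.

**Lemma A2.** *Let $n\ge0$ be absolutely continuous on $[s_0,s_1]$, with $n'=\iota-o_I-o_D$ for bounded non-negative $\iota,o_I,o_D$. Assume that $o_I=o_D=0$ almost everywhere on $\{n=0\}$. Suppose that a state has initial mass $n(s_0)$, entry density $\iota$ and exit hazards $o_j/n$, taken as zero where $n=0$. Then its mass is $n$ and its exit densities are $o_I,o_D$.*

*Proof.* On $\{n=0\}$ we also have $\iota=0$ almost everywhere. Entries therefore occur within components of $\{n>0\}$. On one component, $r=(o_I+o_D)/n$ is locally bounded, and
$$
n(s)=n(y)e^{-\int_y^sr}+\int_y^s\iota(z)e^{-\int_z^sr}\,dz.
$$
Let $y$ decrease to the left endpoint, where $n$ vanishes unless that endpoint is $s_0$. The right side tends to the mass that entered during this component, or was present at $s_0$, and has not left. Hence that mass equals $n(s)$. It tends to zero at any right endpoint where $n$ vanishes, so no mass is carried beyond the component. ∎

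## B Results on the assumptions

### B.1 Proof of Proposition 1

Given $(X,\gamma)$, event times in different worlds are independent and continuously distributed on $[0,1]$. This gives Assumption 2.

By the innovation theorem, an intensity in a smaller filtration is the conditional expectation of the intensity in a larger one (Andersen et al., 1993, Section II.4.2). Thus, while $Z_a=H$, the $\mathcal F_s$-intensity of infection in world $a$ is
$$
\alpha_a^*(s)\,
\frac{E[\gamma_a\gamma_{1-a}^d\,e^{-y_0\gamma_0-y_1\gamma_1}]}{E[\gamma_{1-a}^d\,e^{-y_0\gamma_0-y_1\gamma_1}]}.
$$
Here $d\in\{0,1\}$ counts past first events in the other world, $y_0,y_1\in[0,C]$ are the accumulated starred hazards, and the expectations are over $\gamma$. The denominator is at most one, so the ratio is at least
$$
\kappa=\min_{a,d}E[\gamma_a\gamma_{1-a}^d\,e^{-C(\gamma_0+\gamma_1)}]\in(0,1].
$$
The observed hazard is $\alpha_a=\alpha_a^*E[\gamma_ae^{-y_a\gamma_a}]/E[e^{-y_a\gamma_a}]$. It is at most $\alpha_a^*$, since $\gamma_a$ and $e^{-y_a\gamma_a}$ have non-positive covariance. The floor follows. With independent frailties, the displayed intensity equals $\alpha_a$. Deaths are treated identically. ∎

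### B.2 Proof of Proposition 2

The state $ID$ is absorbing. Applying Lemma A1 to entries from $IH$ and $HD$ gives
$$
\pi_{ID}\ge\kappa E\int_0^1\big[\mu_1(s)1\{Z(s)=IH\}+\alpha_0(s)1\{Z(s)=HD\}\big]\,ds.\tag{A.1}
$$

(i) If $\pi_{ID}=0$, almost every path spends no time in $IH$ or $HD$. Paths are right-continuous step functions and almost surely do not jump at time 1, so these states are never visited. In particular, $T_1(0)\le t$ implies $T_1(1)\le t$. The claims follow.

(ii) Here probabilities are unconditional. A patient with $Z(1)=IH$ either has $Z(s)=IH$ or is infected under Access during $(s,1]$. Hence
$$\Pr[Z(s)=IH]\ge\{\pi_{IH}-\lambda_{\max}(1-s)\}_+.$$
Taking $s=0$ shows that $\pi_{IH}\le\lambda_{\max}$, so the right side integrates to $\pi_{IH}^2/(2\lambda_{\max})$. The same holds for $HD$, and (A.1) gives the inequality.

For optimality, let all four hazards equal $\lambda$. Make the worlds identical until $1-\varepsilon$, and let them evolve independently afterwards. Then $\kappa=1$, and
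$$
\pi_{IH}=\pi_{HD}=\tfrac12e^{-2\lambda}(1-e^{-2\lambda\varepsilon}),\qquad
\pi_{ID}=\tfrac14e^{-2\lambda(1-\varepsilon)}(1-e^{-2\lambda\varepsilon})^2.
$$
Thus $\pi_{IH}^2+\pi_{HD}^2=2e^{-2\lambda(1+\varepsilon)}\pi_{ID}$. Letting $\varepsilon\downarrow0$ settles the exponent, and letting $\lambda\downarrow0$ settles the factor. ∎

## C Large-sample bounds for the FICE (Proposition 3)

### C.1 Necessity of (3)

Assume weak-ORP and Assumption 1. By Proposition 2, the only non-absorbing states visited are $HH$, $HI$ and $DH$. Denote their masses by $p$, $q=R_0-p$ and $m=R_1-p$. Let $f$ be the density of Watch infections from $HH$, and let $g$ be the density of Access deaths from $HH$.

An Access infection from $HH$ must be accompanied by a Watch infection, because $IH$ and $ID$ are excluded. Lemma A1 therefore gives both $f\ge\kappa\alpha_0p$ and $f\ge\kappa\alpha_1p$. All other Watch infections occur from $DH$, so $\alpha_1R_1-f\ge\kappa\alpha_1m$. The symmetric argument applies to deaths. Hence
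$$
\begin{aligned}
\kappa(\alpha_0\vee\alpha_1)\,p&\le f\le\alpha_1\{(1-\kappa)R_1+\kappa p\},\\
\kappa(\mu_0\vee\mu_1)\,p&\le g\le\mu_0\{(1-\kappa)R_0+\kappa p\}.
\end{aligned}\tag{A.2}
$$
The two intervals in (A.2) are non-empty and $q,m\ge0$ exactly when $p\le b$. By continuity of the interval endpoints, $p\le b$ at every time.

Every exit from $HH$ is counted by $f$ or $g$, so $p'\ge-f-g$. Inserting the upper limits from (A.2) gives
$$(e^{\kappa\Lambda}p)'\ge-(1-\kappa)e^{\kappa\Lambda}(\alpha_1R_1+\mu_0R_0).$$
Since $p(0)=1$ and $p\ge0$, we obtain $p\ge p_-$. This proves (3).

Under Assumption 2 no exit is counted twice, so $p'=-f-g\le-\kappa\bar hp$. Together with $p\le b$, this gives
$$
p_-(t)\le p(t)\le p_+(t).\tag{A.3}
$$

### C.2 Validity of the bounds

Call a patient *tagged* if $Z(t)=HI$. By Proposition 2, $ios=\{Z_0(1)\ne D\}$, and
$$
\mathrm{FICE}(t)=\frac{EN}{E\Psi_0},\qquad N=\Pr[\text{tagged},\,Z_0(1)\ne D\mid X].
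$$

For $s\ge t$, let $w(s)$ be the tagged mass still in $HI$. Write its Access infection and death densities as $\kappa\alpha_0w+\xi_I$ and $\kappa\mu_0w+\xi_D$. Lemma A1, applied to tagged and to untagged patients, gives
$$
0\le\xi_I\le(1-\kappa)\alpha_0R_0,\qquad0\le\xi_D\le(1-\kappa)\mu_0R_0.\tag{A.4}
$$
Since $w'=-\kappa h_0w-\xi_I-\xi_D$, we also have $(w/\omega)'=-(\xi_I+\xi_D)/\omega$.

Let $\nu$ be $R_0(t)$ times the law of $(\tau,J)$. It has densities $(1-\kappa)\alpha_0R_0/\omega$ on $J=I$ and $(1-\kappa)\mu_0R_0/\omega$ on $J=D$, and mass $R_0(1)/\omega(1)$ at $(1,H)$. Define $\tilde\nu$ by the densities $\xi_I/\omega$ and $\xi_D/\omega$ and the mass $w(1)/\omega(1)$.

By (A.4) and $w(1)\le R_0(1)$, we have $\tilde\nu\le\nu$. Its total mass is $w(t)=R_0(t)-p(t)$, and $w(s)=\omega(s)\tilde\nu(\tau>s)$ for $s<1$. Fubini's theorem yields
$$
N=w(t)-\int_t^1(\kappa\mu_0w+\xi_D)=\int\zeta\,d\tilde\nu.\tag{A.5}
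$$

On $J=D$ we have $\zeta=\kappa\int_t^\tau\alpha_0\omega$. It follows that $\zeta\in[0,1]$ and that $\zeta$ is non-decreasing in the order
$$
\text{early }D\prec\text{late }D\prec H\prec\text{late }I\prec\text{early }I.\tag{A.6}
$$
As in the trimming argument of Lee (2009), a sub-measure of $\nu$ with given mass minimizes (A.5) by occupying the bottom of this order. It maximizes (A.5) by occupying the top. Therefore
$$
\int_0^{R_0(t)-p(t)}Q_t\le N\le\int_{p(t)}^{R_0(t)}Q_t.
$$
Combining this with (A.3) and $Q_t\ge0$ proves part (ii).

### C.3 Construction up to time $t$

Assume (3). We use the following transition densities, where $p'=-f-g$ and $p(0)=1$.

| From | Destinations and densities |
|---|---|
| $HH$ | $II:\ u$; $\quad HI:\ f-u$; $\quad DD:\ v$; $\quad DH:\ g-v$ |
| $HI$ | $II:\ \alpha_0R_0-u$; $\quad DI:\ \mu_0R_0-g$ |
| $DH$ | $DI:\ \alpha_1R_1-f$; $\quad DD:\ \mu_1R_1-v$ |

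These densities balance the masses $p$, $q=R_0-p$ and $m=R_1-p$. They sum to the observed densities in each world, and they respect weak-ORP and Assumption 2. Three things remain to be checked:

- all masses and densities are non-negative;
- empty states have no exits, so that Lemma A2 applies;
- in each state, the density of each possible event is at least $\kappa$ times its observed hazard times the mass of the state.

The hazards of the resulting process are its $\mathcal F_s$-intensities, so the last condition gives Assumption 1. To obtain a compatible law, draw post-infection death times from their observed conditional laws, and draw $A$ given $X$ independently of the potential outcomes. All choices below are measurable in $X$.

We first realize any value $p(t)=y$ with $y=p_-(t)$ or $p_-(t)<y<p_+(t)$. In the first case take $p=p_-$. In the second take
$$
p(s)=\max\big\{p_-(s),\ y\,e^{\kappa\int_s^t\bar h}\big\},\qquad s\le t.
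$$
The second term is strictly below $b(s)$, by the definition of $p_+$. In both cases $p(0)=1$, $p(t)=y$ and $p\le b$.

Set $f,g$ to their upper limits in (A.2) where $p=p_->0$, to their lower limits where $p>p_-$, and to zero where $p=0$. Then (A.2) holds and $p'=-f-g$. Put
$$
u=\begin{cases}\kappa\alpha_0p,&q>0,\\ f,&q=0,\end{cases}\qquad
v=\begin{cases}\kappa\mu_1p,&m>0,\\ g,&m=0.\end{cases}\tag{A.7}
$$

Non-negativity and the four floors in $HH$ follow from (A.2). Where $q>0$,
$$
\alpha_0R_0-u\ge\kappa\alpha_0q,\qquad\mu_0R_0-g\ge\kappa\mu_0q.
$$
Where $q=0$, we have $p=R_0\ge b$, which forces $p=p_-$ and hence $g=\mu_0R_0$. Since $q'=0$ almost everywhere there, $u=f=\alpha_0R_0$. Both exits from $HI$ therefore vanish. The state $DH$ is symmetric.

Taking $t=1$ and $p=p_-$ proves sufficiency in part (i).

### C.4 Construction after time $t$

Choose a measure $\tilde\nu\le\nu$ of mass $R_0(t)-p(t)$. Reversing the definitions in Section C.2 gives $\xi_I,\xi_D$ satisfying (A.4) and a tagged mass $0\le w\le R_0$. Write
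$$\bar\xi_I=(1-\kappa)\alpha_0R_0-\xi_I,\qquad\bar\xi_D=(1-\kappa)\mu_0R_0-\xi_D.$$
While $p>0$, let $p'=-f-g$, with
$$
f=\alpha_1\{(1-\kappa)R_1+\kappa p\},\qquad g=\kappa\mu_0p+\bar\xi_D,\qquad u=\kappa\alpha_0p+\bar\xi_I,
$$
and with $v$ as in (A.7). Once $p=0$, set all four densities to zero.

Split $HI$ into its tagged part and an untagged part of mass $\tilde q=R_0-p-w$. The tag is $\mathcal F_t$-measurable, so hazards may depend on it. Give the tagged part the exit densities $\kappa\alpha_0w+\xi_I$ and $\kappa\mu_0w+\xi_D$. The untagged exit densities are then $\kappa\alpha_0\tilde q$ and $\kappa\mu_0\tilde q$ while $p>0$. After $p$ reaches zero, they are increased by $\bar\xi_I$ and $\bar\xi_D$.

We claim that this defines a compatible law whenever
$$
u\le f,\qquad\kappa\mu_1p\le g,\qquad p\le R_1.\tag{A.8}
$$
Indeed, $\tilde q(t)=0$, and $\tilde q'=-\kappa h_0\tilde q+f-u$ while $p>0$. Thus $u\le f$ gives $\tilde q\ge0$ during that period, and afterwards $\tilde q=R_0-w\ge0$. Non-negativity and the floors in $HH$, in both parts of $HI$, and in $DH$ where $m>0$ now follow from the formulas and (A.8).

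At any time, each part of $HI$ either has no inflow or has exits proportional to its mass. It therefore has no exits when empty. On $\{m=0\}$ we have $f=\alpha_1R_1$, and $m'=0$ gives $v=g=\mu_1R_1$, so $DH$ has no exits either. This proves the claim. By (A.5), the law has $N=\int\zeta\,d\tilde\nu$.

**Proof of part (iii).** Take $p=p_-$ on $[0,t]$, and let $\tilde\nu$ occupy the top of (A.6). Then $\bar\xi_I=0$ as long as $w>0$, and $\xi_D=0$ as long as $w<R_0$. While $0<w<R_0$, the densities $f$ and $g$ are consequently those of Section C.3 for $p=p_-$, and $u=\kappa\alpha_0p$. Hence $p=p_-$, and (A.8) follows from (3) and (A.2).

If $w$ reaches $R_0$, then $\tilde q\ge0$ forces $p=0$, and (A.8) is trivial from then on. If $w$ reaches zero, continue instead with the construction of Section C.3 for $p=p_-$. In every case $N=\int_{p_-(t)}^{R_0(t)}Q_t$, so $\mathcal U_\kappa(t)$ is attained.

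**Proof of part (iv).** Under (4), condition (A.8) holds for every $\tilde\nu$. First, while $p>0$,
$$u\le\alpha_0\{(1-\kappa)R_0+\kappa p\}\le f.$$
Second, $g\ge\kappa\mu_0p\ge\kappa\mu_1p$. Third, $\tilde q\ge0$ gives $p\le R_0\le R_1$. For $t=1$ there is nothing to check.

For $\varepsilon\in(0,1)$, take $p(t)=(1-\varepsilon)p_+(t)+\varepsilon p_-(t)$, and let $\tilde\nu$ occupy the bottom of (A.6). Since $0\le Q_t\le1$, the resulting FICE is within $\varepsilon/E\Psi_0$ of $\mathcal L_\kappa(t)$.

A mixture of compatible laws is compatible, because the constraints are linear once the observed law is fixed. The FICE is linear in the mixture, because its denominator is always $E\Psi_0$. Mixing with the law from part (iii) gives every value in $(\mathcal L_\kappa(t),\mathcal U_\kappa(t)]$. ∎

## D Limiting bounds and identification (Proposition 4)

(i) Assumption 1 weakens as $\kappa$ decreases, so Proposition 3(i) gives the first claim. For fixed $X$ and all sufficiently small $\kappa$, we have $b=R_0\wedge R_1$. Therefore
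$$
p_+(t)\to R_0(t)\wedge R_1(t),\qquad p_-(t)\to\{R_0(t)+F_0(t)-F_1(t)\}_+.
$$
Also, $\zeta\to1\{J\ne D\}$ uniformly, and $\nu(J\ne D)\to\Psi_0-F_0(t)$, which is at most $R_0(t)$. Thus $Q_t$ tends to the indicator of the top interval of $[0,R_0(t)]$ with length $\Psi_0-F_0(t)$. Integrating this indicator and applying dominated convergence gives both limits.

(ii) At $\kappa=1$ we have $p_-=e^{-\Lambda}>0$, while $b=0$ wherever $\alpha_0>\alpha_1$ or $\mu_1>\mu_0$. So (3) requires the stated ordering. Conversely, the ordering gives $b=R_0\wedge R_1\ge e^{-\Lambda}$ and $\bar h=\Lambda'$. Hence (3) holds and $p_+=p_-$.

The auxiliary process has no events, so
$$\zeta=1-\int_t^1\frac{\mu_0R_0}{R_0(t)}=\frac{\Psi_0-F_0(t)}{R_0(t)}.$$
Both bounds on $N$ equal $\{R_0(t)-e^{-\Lambda(t)}\}\zeta$, which gives (5). ∎

## E Results under the frailty assumptions (Proposition 5)

The arguments for Propositions 3(i) and 4(ii) use only the laws of $Z_0$ and $Z_1$ given the conditioning variable. Apply them given $(X,\gamma)$. Weak-ORP is possible exactly when, almost surely and for all $s$,
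$$\gamma_0\alpha_0^*\le\gamma_1\alpha_1^*,\qquad\gamma_1\mu_1^*\le\gamma_0\mu_0^*.$$
Since $\gamma$ and $X$ are independent, this is equivalent to $c_-\le\gamma_1/\gamma_0\le c_+$ almost surely.

Suppose that this holds. Then $0<c_-\le c_+<\infty$, and
$$\Pr(\gamma_0\le z/c_+)\le\Pr(\gamma_1\le z)\le\Pr(\gamma_0\le z/c_-).$$
A mean-one Gamma variable with variance $\theta_a$ has $\Pr(\gamma_a\le z)\sim C_az^{1/\theta_a}$ as $z\downarrow0$, with $C_a>0$. Hence $\theta_0=\theta_1=\theta$. Finally,
$$
0\le E[(\gamma_1-c_-\gamma_0)(c_+\gamma_0-\gamma_1)]
=(c_-+c_+)(1+\rho\theta)-(1+c_-c_+)(1+\theta).
$$
Rearranging gives the bound on $\rho$. ∎
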